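# High-SNR Limits of Combined Decode-Forward and Layered Noisy Network Coding for Two-Way Relaying without Direct Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close the combined decode-forward and layered noisy network coding scheme of Zhong and Vu can come to capacity when its coding distribution is arbitrary. We consider equal rates on the Gaussian two-way relay channel with reciprocal gains and no direct links, in the high-SNR limit. Let $\rho\ge1$ be the ratio of the two link SNRs. Gaussian signaling loses at least $\frac12\ln(1+1/\rho)$ nats per user. If the relay decodes the least significant part of each input, the loss falls to $e^{-\pi e\rho/8+O(\ln\rho)}$ as $\rho\to\infty$. With joint decoding at the users it falls to $e^{-\pi e\rho/4+O(\ln\rho)}$. A converse over all coding distributions shows that the loss is always positive and that the constant $\pi e/4$ is optimal. Without a decoded layer, the loss is at least $1/(270(1+\rho))$. For $\rho=1$ and vector letters of length $k\to\infty$, the least loss is asymptotic to $\sqrt{\ln k/(8k)}$ with a decoded layer, and to twice this without one.

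## I. Introduction

Decode-forward (DF) and compress-forward go back to Cover and El Gamal [1]. Noisy network coding (NNC) [2] extends the latter to networks, and layered NNC (LNNC) [3] gives two destinations descriptions of different quality. For the two-way relay channel (TWRC) without direct links, Gündüz, Tuncel and Nayak [4] combine partial DF with compression, and show that compress-forward is within half a bit of the Gaussian capacity. Zhong and Vu [5] merge two DF strategies with LNNC and evaluate the result with jointly Gaussian variables. Minero, Lim and Kim [6] add analog forwarding to NNC.

Nested lattice codes do better. Wilson et al. [7] and Nam, Chung and Lee [8] show that, without direct links, their gap to capacity vanishes at high SNR. Comparisons with the schemes above usually fix Gaussian signaling, so they do not show whether the loss comes from the scheme or from the signaling. We know of no earlier lower bound on the high-SNR loss of DF-LNNC that covers all coding distributions.

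In this paper, we give such a bound for reciprocal gains, together with a construction. The construction keeps Gaussian inputs but takes the decoded layer to be their residues modulo a lattice. With scalar letters, its loss is exponentially small in the SNR ratio. The converse matches this exponent when the users decode jointly, and is within a factor of two for the decoder of [5]. We also show that LNNC alone cannot achieve exponential decay. Finally, for equal gains and long vector letters, the decoded layer asymptotically halves the loss. These results locate the limits of the schemes, and do not enlarge the high-SNR region of [8].

Several ingredients are borrowed. Decoding residues first is multistage decoding, as in Forney, Trott and Chung [9]. Removing noise at the relay is denoise-and-forward [10], and non-Gaussian inputs for compressing relays appear in [11]. The sphere-packing exponent and the dispersion of infinite constellations are due to Poltyrev [12] and to Ingber, Zamir and Feder [13]. Our converses carry these quantities over to arbitrary random quantizers, which need not decode anything. Relays with a finite processing length are studied in [14], and conditionally independent copies are used as in [15].

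## II. Channel Model and Rate Regions

### A. Gaussian two-way relay channel

Take the model of [5] with $g_{12}=g_{21}=0$ and $g_{rl}=g_{lr}$. Put $S=g_{r2}^2P$ and $\rho=g_{r1}^2/g_{r2}^2\ge1$. After scaling, the outputs at the relay and the users are
$$Y=X_1+X_2+Z,\qquad Y_1=\sqrt\rho\,X_r+Z_1,\qquad Y_2=X_r+Z_2.$$
The noises are independent and standard Gaussian. The powers of $X_1,X_2,X_r$ are at most $\rho S,S,S$.

We use nats and write $C(x)=\frac12\ln(1+x)$. The cut-set bound gives $R_1,R_2\le C(S)$, and [8, Theorem 1] achieves $R_1=R_2=\frac12\ln S$. So the largest equal rate is $C(S)-o(1)$ as $S\to\infty$.

In the *$k$-letter* version of a scheme, the channel variables lie in $\mathbb R^k$ and rates are divided by $k$. The usual version is $k=1$. The *gap* of a scheme is
$$\Delta_k(\rho)=\limsup_{S\to\infty}\big[C(S)-\sup\{R:(R,R)\text{ is in its rate region}\}\big].$$
The region is taken over all coding distributions, with time sharing allowed. Throughout, $\gamma$ is the density of $Z$, and $h(Z)=\frac k2\ln 2\pi e$.

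### B. Three schemes

*1) DF-LNNC, with gap $\Delta^{\rm C}_k$.* This region is defined by the constraints $I_1,\dots,I_{19}$ in the proof of [5, Theorem 2]. (The statement of that theorem has $I_5-I_1$ where the proof gives $I_{15}-I_1$.) Write $kR_l=t_l+r_l$, where $t_l$ is the total common rate of user $l$ and $r_l$ is its private rate. Let $U_l$ collect the three auxiliary variables of user $l$, and let $U=(U_1,U_2)$.

For achievability we need only the case with one compression layer $V$ and no block Markov part. For a distribution $p(u_1,x_1)p(u_2,x_2)p(v|y,u)p(v_r,x_r)$, put
$$\delta=I(Y;V|X_1,X_2,U).$$
The constraints then reduce to
$$\begin{gathered}t_1\le I(U_1;Y|U_2),\qquad t_1+t_2\le I(U;Y),\\ r_1\le I(X_1;V|X_2,U),\end{gathered}\tag{1}$$
$$t_1\le I(V_r;Y_2),\qquad r_1+\delta\le I(X_r;Y_2|V_r),\tag{2}$$
together with the same constraints with the users exchanged.

*2) Joint decoding, with gap $\Delta^{\rm J}_k$.* Keep (1) for both users and replace (2) by
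$$kR_1+\delta\le kC(S),\qquad kR_2+\delta\le kC(\rho S).\tag{3}$$

This region is achieved by the decoding method of [16]. The relay decodes the common messages and compresses $Y^n$ at a rate just above $I(Y;V|U)$. In the next block it sends an independent codeword indexed by the common messages and the compression index. User 2 seeks the message for which some compression index passes both the uplink and the downlink typicality test.

Wrong messages with the correct relay codeword are excluded by the bound on $r_1$. For the other candidates, the expected number that pass the uplink test has exponent at most
$$kR_1+I(Y;V|U)-I(X_1,X_2;V|U)=kR_1+\delta.$$
Each passes the independent downlink test with exponent $-kC(S)$. This gives (3), and user 1 is treated alike. Continuous alphabets are handled by the usual discretization [17].

*3) LNNC, with gap $\Delta^{\rm N}_k$.* This is DF-LNNC with $t_1=t_2=0$, so that $U$ serves only for time sharing.

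### C. Necessary conditions

**Lemma 1.** *Suppose $(R,R)$ lies in one of the three regions and $R\ge C(S)-D$. Then there are inputs with $\mathsf E[X_1\cdot X_2]=0$ and variables with $X_1-U-X_2$ and $V-(U,Y)-(X_1,X_2)$ such that $\delta\le kD$ and*
$$2kR\le I(U;Y)+I(X_1;V|X_2,U)+I(X_2;Y|X_1,U).\tag{4}$$
*For LNNC, each of the last two terms is at least $kR$.*

*Proof.* For joint decoding this follows from (1), (3) and data processing.

For DF-LNNC, let $G$ collect the relay input layers that user 2 uses, including $V_r$. Let $\tilde Y$ collect the descriptions it uses. Whichever user receives the refinement, the constraints of [5] imply
$$\begin{aligned}
t_1+t_2&\le I(U;Y),\\
t_1&\le I(U_1,V_r;Y_2|U_2),\\
r_1&\le I(X_1;\tilde Y,Y_2|X_2,U,G),\\
r_1&\le I(G;Y_2|U,V_r)-I(\tilde Y;Y|X_1,X_2,Y_2,U,G),\\
r_2&\le I(X_2;Y|X_1,U).
\end{aligned}$$
When user 2 has the coarse layer, these come from $I_{10}$, $I_{12}$, $I_{16}$, $I_{15}-I_1$ and $I_{19}$. Otherwise the last three come from $I_{19}$, $I_{17}-I_2$ and $I_{16}$ with the users exchanged.

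Set $V=(G,\tilde Y,Y_2)$. Given $U$, the pair $(G,Y_2)$ is independent of $(X_1,X_2,Y)$. Hence the third bound equals $I(X_1;V|X_2,U)$, which gives (4) and the claim for LNNC. The second and fourth bounds add to at most $kC(S)-\delta$, which gives $\delta\le kD$.

If there is a time-sharing variable, subtract the conditional means of the inputs and include the variable in $U$. ∎

## III. Decoding the Least Significant Layer

Let $\Lambda\subset\mathbb R^k$ be a lattice with cell volume $v$, and let $[x]$ be $x$ minus its nearest lattice point. Each user carries common information on the residue of its signal. Once the relay has decoded these residues, it sees a lattice point plus noise. Rounding then removes most of the noise before compression.

Let $K=Z-[Z]$ be the rounding error, and put
$$\beta=\frac{\ln v-h(Z)}k,\qquad \eta=\frac{H(K)}k,\qquad b=\frac12\ln\rho,\qquad b'=\frac12\ln\frac{1+\rho}2.$$

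**Theorem 1.** *For every $k$, $\rho$ and $\Lambda$,*
$$\begin{aligned}
\Delta_k^{\rm C}(\rho)&\le(\beta-b')/2+\eta&&\text{if }\beta\ge b',\\
\Delta_k^{\rm J}(\rho)&\le(\beta-b)/2+\eta&&\text{if }\beta\ge b,\\
\Delta_k^{\rm N}(\rho)&\le\beta+\eta&&\text{if }\beta\ge0.
\end{aligned}$$

*Proof.*

*1) Signaling.* Let $X_1=A+B_1$ and $X_2=B_2$. Here $A,B_1,B_2$ are independent white Gaussian vectors of powers $\rho S-s_1$, $s_1$ and $s_2=S$, with $s_1\in\{S,\rho S\}$. Set $U_1=(A,[B_1])$, $U_2=[B_2]$ and
$$V=Y-\big[Y-A-[B_1]-[B_2]\big]=X_1+X_2+K.$$
Then $\delta=H(K)=k\eta$.

*2) Private rates.* Given $U$, the vector $B_1$ is discrete, with entropy $h(B_1)-h([B_1])\ge h(B_1)-\ln v$. It is determined by $(V,X_2,U,K)$. The same holds for $B_2$, so (1) allows
$$r_l/k=\tfrac12\ln s_l-\beta-\eta.$$

*3) Common rates.* As $S\to\infty$, the density of $[B_1+Z]$ tends uniformly to $1/v$. Also $h([Z])\le h(Z)$. Thus
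$$I([B_1];Y|A,[B_2])\ge h([B_1+Z])-h([Z])\ge k\beta-o(1),$$
and likewise for user 2. Up to $o(1)$, constraint (1) therefore allows all $t_1,t_2\le k\beta$ with $t_1+t_2\le k\beta+I(A;Y)$.

*4) Rate allocation.* We omit $o(1)$ terms.

For DF-LNNC take $s_1=S$, so that $I(A;Y)=kb'$, and take $t_1=t_2=k(\beta+b')/2$. Use Gaussian superposition at the relay with $I(V_r;Y_2)=k\beta$. Then $I(X_r;Y_2|V_r)=k(C(S)-\beta)$, and both quantities are at least as large for $Y_1$. Hence (2) holds, and the first bound follows. Setting $t_1=t_2=0$ gives the third.

For joint decoding take $s_1=\rho S$, $t_1=k(\beta-b)/2$ and $t_2=k(\beta+b)/2$. Both rates equal $C(S)-(\beta-b)/2-\eta$, and (3) holds. ∎

*Remark 1.* The lattice spacing costs each private message $\beta$. The common messages recover one of these two losses, and the stronger uplink pays for part of the other.

To bound $H(K)$, compare the law of $K$ with the weights $e^{-|\lambda|^2/2}$ and use $|K|\le2|Z|$. This gives
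$$H(K)\le2\,\mathsf E\big[|Z|^2;K\ne0\big]+\sum_{\lambda\in\Lambda\setminus\{0\}}e^{-|\lambda|^2/2}.\tag{5}$$

**Lemma 2.**

*(a) For $\Lambda=a\mathbb Z$ and $a\to\infty$, $H(K)=O(ae^{-a^2/8})$.*

*(b) For fixed $1<\rho\le2$ and $k\to\infty$, there are lattices with $\beta=b$ and $H(K)\le e^{-k(\rho-1-\ln\rho)/2+o(k)}$.*

*(c) As $k\to\infty$, there are lattices with $\beta\sim\sqrt{\ln k/(2k)}$ and $H(K)=O(\sqrt k)$.*

*Proof.* Part (a) follows from (5), since $K\ne0$ requires $|Z|\ge a/2$.

For $k\ge2$, Siegel's theorem [18] gives a random lattice of cell volume $v$ with $\mathsf E\sum_{\lambda\ne0}f(\lambda)=v^{-1}\int f$ for nonnegative integrable $f$. Let $r$ be the radius of a ball of volume $v\ge e^{h(Z)}$. Apply the theorem to
$$f(\lambda)=e^{-|\lambda|^2/2}+2r^2\,\mathsf P(|Z-\lambda|\le|Z|\le r).$$
By (5), some lattice satisfies
$$H(K)\le2\,\mathsf E\big[|Z|^2;|Z|>r\big]+2r^2\,\mathsf E\big[(|Z|/r)^k;|Z|\le r\big]+e^{-k/2}.$$

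In (b), $r^2/k\to\rho$. The variable $|Z|^2/k$ has large-deviation rate $(x-1-\ln x)/2$, which gives the claimed exponent for the first term. The second term has exponent
$$\max_{x\le\rho}\tfrac12\big(\ln(x/\rho)-x+1+\ln x\big).$$
For $\rho\le2$ the maximum is at $x=\rho$, so the two exponents agree. The third term is smaller.

In (c), take $r^2=k+\sqrt{2k\ln k}$. Stirling's formula gives the stated $\beta$. Put $r_0=rk^{-1/k}$, so that $r_0^2=r^2-O(\ln k)$. On $|Z|\le r_0$ we have $(|Z|/r)^k\le1/k$. Hence $H(K)=O(1+\mathsf E[|Z|^2;|Z|>r_0])$. This expectation equals $k\,\mathsf P(\chi^2_{k+2}>r_0^2)$, which is $O(\sqrt k)$ by the Chernoff bound. ∎

## IV. Lower Bounds for All Coding Distributions

### A. Reduction to a single link

We first show that no coding distribution recovers both of the losses in Remark 1.

A *link of power $\sigma^2$* is a tuple $(T,X,Z,V)$ in which $\mathsf E|X|^2\le k\sigma^2$, the standard Gaussian vector $Z$ is independent of $(T,X)$, and $V-(X+Z,T)-X$. Its *loss* and *forwarded noise* are
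$$\ell=kC(\sigma^2)-I(X;V|T)\ge0,\qquad \delta=I(Z;V|X,T).$$

**Lemma 3.** *Fix $k$, $\rho$ and a number $D$ larger than the gap of one of the three schemes. As $S\to\infty$, there are links with $\sigma^2\to\infty$ and*
$$\delta\le kD,\qquad \ell\le k(b+2D)+o(1).$$
*For LNNC, the second bound improves to $\ell\le k(b+D)+o(1)$.*

*Proof.* Take the variables of Lemma 1. For LNNC, use $X=X_1$, $T=(U,X_2)$ and $\sigma^2=\rho S$.

In general, let $Y^\circ=X_1+X_2^\circ+Z^\circ$, where $(X_2^\circ,Z^\circ)$ is a fresh copy of $(X_2,Z)$ given $U$. Put $T=(U,X_2,Y^\circ)$. Then
$$\begin{aligned}
I(X_1;V|X_2,U)&\le I(X_1;Y^\circ|U)+I(X_1;V|T),\\
I(U;Y)+I(X_2;Y|X_1,U)&=I(X_1,X_2;Y)-I(X_1;Y|U).
\end{aligned}$$
Since $I(X_1;Y^\circ|U)=I(X_1;Y|U)$, inequality (4) gives
$$2kR\le kC((1+\rho)S)+I(X_1;V|T).$$
Set $X=X_1-\alpha Y^\circ$ with $\alpha=\rho S/(1+(1+\rho)S)$. This defines a link of power $\sigma^2=\alpha(1+S)$ with the same $\delta$ as in Lemma 1. The bound on $\ell$ follows from
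$$C((1+\rho)S)+C(\sigma^2)=2C(S)+b+o(1).\qquad∎$$

### B. A sphere-packing bound

Let $P_k(v)$ be the probability that $Z$ lies outside the centered ball of volume $v$.

**Theorem 2.** *For every $k$, $\rho$ and $\epsilon\in(0,1)$, the gap $\Delta$ of each of the three schemes satisfies*
$$\Delta\ge\frac{\epsilon^3}{3k}\,P_k\!\left(\frac1{1-\epsilon}\Big[2\pi\big(\rho e^{1+4\Delta}\big)^{1/(1-\epsilon)}\Big]^{k/2}\right).\tag{6}$$
*In particular, $\Delta>0$.*

*Proof.* Fix $D>\Delta$ and take the links of Lemma 3. It suffices to prove (6) with $D$ in place of $\Delta$. We may assume $3kD<\epsilon^3$, and we define $v$ by $P_k(v)=3kD/\epsilon^3$.

*1) A variational bound.* Condition on $T$, and let $q$ be the density of $\mathcal N(0,(1+\sigma^2)I)$. Since $I(X+Z;V|T)$ is finite, the channel from $X+Z$ to $V$ has a density $\kappa(\cdot|y)$ for almost every $y$. Define the random function
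$$\phi(z)=\frac{\kappa(V|X+z)}{\int\kappa(V|X+z')\gamma(z')\,dz'}.$$
The density of $Z$ given $(X,V,T)$ is $\phi\gamma$. Hence
$$d=\int\gamma\,(\phi\ln\phi-\phi+1)$$
has mean $\delta$. Using the output of $\kappa$ under input $q$ as a reference law for $V$ gives
$$I(X;V|T)\le-\mathsf E\ln\int\phi(z)q(X+z)\,dz.$$

Let $w$ be a probability density depending on $(X,V,T)$, whose average second moment stays bounded as $\sigma\to\infty$. Then
$$-\mathsf E\int w(z)\ln q(X+z)\,dz\le kC(\sigma^2)+h(Z)+o(1).$$
Jensen's inequality with respect to $w$ now yields
$$\ell\ge\mathsf E\int w\ln\frac\phi w-h(Z)-o(1).\tag{7}$$

*2) Choice of $w$.* With probability at least $1-\epsilon$ we have $d\le kD/\epsilon$. Since $x\ln x-x+1\ge\epsilon^2/2$ for $x\le1-\epsilon$, the set $\{\phi<1-\epsilon\}$ then has Gaussian measure at most $2kD/\epsilon^3$.

Intersect $\{\phi\ge1-\epsilon\}$ with a fixed ball whose complement has Gaussian measure $kD/\epsilon^3$. The intersection has Gaussian measure at least $1-P_k(v)$. Centered balls maximize Gaussian measure for a given volume, so its volume is at least $v$. Let $w$ be uniform on it. Then $\int w\ln(\phi/w)\ge\ln((1-\epsilon)v)$.

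When $d>kD/\epsilon$, let $w=\phi\gamma$. Then $\int w\ln(\phi/w)\ge\frac k2\ln2\pi$. This case adds at most $\mathsf E|Z|^2=k$ to the average second moment of $w$.

*3) Conclusion.* Put $M=\ln((1-\epsilon)v)-\frac k2\ln2\pi$. If $M\ge0$, then (7) gives $\ell\ge(1-\epsilon)M-k/2-o(1)$. If $M<0$, this holds because $\ell\ge0$. By Lemma 3,
$$(1-\epsilon)M\le k\big(b+2D+\tfrac12\big).$$
Solving for $v$ and applying the decreasing function $P_k$ proves (6). ∎

**Corollary 1.** *For scalar letters and $\rho\to\infty$,*
$$\ln\frac1{\Delta_1^{\rm J}(\rho)}=\frac{\pi e}4\rho+O(\ln\rho),$$
$$\frac{\pi e}8\rho-O(\ln\rho)\le\ln\frac1{\Delta_1^{\rm C}(\rho)}\le\frac{\pi e}4\rho+O(\ln\rho).$$
*For fixed $1<\rho\le2$,*
$$\lim_{k\to\infty}\frac1k\ln\frac1{\Delta_k^{\rm J}(\rho)}=\frac{\rho-1-\ln\rho}2.$$

*Proof.* The upper bounds on the gaps follow from Theorem 1 and Lemma 2(a),(b). For $k=1$, take $a^2=2\pi e\rho$ for joint decoding and $a^2=\pi e(1+\rho)$ for DF-LNNC.

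For the scalar lower bounds, put $\epsilon=\rho^{-2}$ in (6). Since $\Delta$ is exponentially small, the argument $a$ of $P_1$ satisfies $a^2=2\pi e\rho+o(1)$. Also $P_1(a)=\Theta(a^{-1}e^{-a^2/8})$.

For the last statement, put $\epsilon=1/k$. The ball in (6) has squared radius $k(\rho+o(1))$, and Cramér's theorem gives the exponent. ∎

### C. The decoded layer is necessary

**Theorem 3.** *For every $\rho\ge1$,*
$$\Delta_1^{\rm N}(\rho)\ge\frac1{270(1+\rho)}.$$

*Proof.* Fix $D>\Delta_1^{\rm N}(\rho)$, take the variables of Lemma 1, and put $X=X_1+X_2$. For a density $p$, write $L(p)=\int|p(y+1)-p(y)|\,dy$.

*1) The relay output is nearly invariant under a unit shift.* We have $I(X_2;X_2+Z|U)\ge C(S)-D$. So the law of $X_2+Z$ given $U$ has average divergence at most $D$ from $\mathcal N(0,1+S)$. Convolution does not increase $L$. By Pinsker's inequality, the density $p_U$ of $Y$ given $U$ therefore satisfies
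$$\mathsf EL(p_U)\le2\sqrt{2D}+o(1).$$

*2) A fresh output stays so given $V$.* Let $Y'=X+Z'$ with fresh noise $Z'$, and let $p_{U,V}$ be its density given $(U,V)$. Put $\zeta(z)=\gamma(z+1)/\gamma(z)-1$, so that $\mathsf E\zeta(Z)^2=e-1$. For some function $g$ with $|g|\le1$,
$$\mathsf EL(p_{U,V})=\mathsf E\big|\mathsf E[\zeta(Z')|Y',U,V]\big|=\mathsf E[\zeta(Z')g(Y',U,V)].$$
The chain $V-(U,Y)-Z$ gives $\mathsf E[\zeta(Z)g(Y,U,V)]\le\mathsf EL(p_U)$.

The divergence of the law of $(U,X,Z,V)$ from that of $(U,X,Z',V)$ is $\delta\le D$. These laws thus satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le D$. By Cauchy–Schwarz, the two expectations involving $g$ differ by at most $2\sqrt{(e-1)D}$. Hence
$$\tfrac12\mathsf EL(p_{U,V})\le c\sqrt D+o(1),\qquad c=\sqrt2+\sqrt{e-1}.$$

*3) The description is coarse.* Let $Y''=Y'+N$, with $N$ independent and uniform on $[0,1]$. Given $(U,V)$, the density of $Y''$ has total variation $L(p_{U,V})$, so it is bounded by $L(p_{U,V})/2$. By Jensen's inequality,
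$$h(Y''|U,V)\ge-\ln\big(c\sqrt D+o(1)\big).$$
Also $I(X;Y|Y'',U)\le h(Y-Y'')-h(Z)\le\frac12\ln\frac{25}{12}$. Therefore
$$\begin{aligned}
C(S)-D\le I(X;V|U)&\le I(Y'';V|U)+I(X;Y|Y'',U)\\
&\le\tfrac12\ln\big(2\pi e\cdot\tfrac{25}{12}c^2(1+\rho)SD\big)+o(1).
\end{aligned}$$
Since $2\pi e\cdot\frac{25}{12}c^2<265$, we get $De^{2D}\ge1/(265(1+\rho))$. This is impossible if $D<1/(270(1+\rho))$. ∎

*Remark 2.* Gaussian signaling also prevents exponential decay. In [5, Remark 8], let $s_1,s_2$ be the private powers, let $Q$ be the quantization noise variance for user 2, and put $\alpha=1/(1+Q)$. Then $r_1\le C(\alpha s_1)$, $r_2\le C(s_2)$ and $R_1\le C(S)+\frac12\ln(1-\alpha)$.

If $\alpha(1+s_2)\le1$, then $r_1+r_2\le C(s_1+s_2)$. So $R_1+R_2\le C((1+\rho)S)$, and the loss is unbounded. Otherwise, $t_1\le I(U_1;Y|U_2)$ gives
$$R_1\le\frac12\ln\frac{(1+\alpha s_1)(1+\rho S+s_2)}{1+s_1+s_2}\le C(\alpha\rho S),$$
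because the middle term increases with $s_1$. Optimizing $\alpha$ leaves a gap of at least $\frac12\ln(1+1/\rho)$.

*Remark 3.* All our lower bounds for LNNC also hold for hybrid coding [6, Theorem 3]. With relay auxiliary $U_3$ and $V=(U_3,Y_2)$, its two bounds on $kR_1$ are $I(X_1;V|X_2)$ and
$$I(X_1,U_3;Y_2|X_2)-I(Y;U_3|X_1,X_2)=I(X_1,U_3,Y;Y_2|X_2)-\delta.$$
The latter is at most $kC(S)-\delta$. Data processing gives $kR_2\le I(X_2;Y|X_1)$. So Lemma 1 holds in its LNNC form.

## V. Equal Gains and Long Letters

When $\rho=1$, neither uplink has power to spare, and the gap decays only polynomially in $k$.

**Theorem 4.** *As $k\to\infty$,*
$$\Delta_k^{\rm C}(1)\sim\Delta_k^{\rm J}(1)\sim\sqrt{\frac{\ln k}{8k}},\qquad \Delta_k^{\rm N}(1)\sim\sqrt{\frac{\ln k}{2k}}.$$

*Proof.* The upper bounds follow from Theorem 1 and Lemma 2(c).

For the lower bounds, apply Lemma 3 with $b=0$ and $D=\Delta_k+1/k$. By the upper bounds, for large $k$ we obtain links with $\ell,\delta\le\sqrt k\ln k$ and with $\sigma$ as large as we wish. It suffices to show that
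$$\ell\ge(1-o(1))\sqrt{k\ln k/2}.\tag{8}$$

In this proof $Y=X+Z$, and $o(1)$ refers to $k\to\infty$. Let $p(\cdot|T)$ be the density of $Y$, let $q$ be as in Theorem 2, and put $\psi=\ln(p(Y|T)/q(Y))$. Then
$$\ell\ge\mathsf E\psi+I(X;Y|V,T),$$
and both terms are nonnegative. Also $\mathsf P(\psi\le-u)\le e^{-u}$, so the negative part of $\psi$ has mean at most 1.

*1) The output nearly determines the input.* Let $X'$ be a conditionally independent copy of $X$ given $(Y,T)$, drawn independently of $V$. Then
$$\begin{aligned}
I(Z;X'|X,T)&\le I(Y;V|X,T)+I(X,Y;X'|V,T)\\
&=\delta+I(X;Y|V,T)\le\delta+\ell.
\end{aligned}$$
Put $W=X'-X$. By symmetry $\mathsf E|Z-W|^2=\mathsf E|Z|^2$, so $\mathsf E[Z\cdot W]=\mathsf E|W|^2/2$. The Donsker–Varadhan inequality gives
$$I(Z;X'|X,T)\ge\mathsf E\big[Z\cdot W/2-|W|^2/8\big]=\mathsf E|W|^2/8.$$
Thus $\mathsf E|W|^2\le8(\delta+\ell)$.

Fix $\nu\in(0,1/4)$ and put $r=k^{(1-\nu)/2}$. Let $\omega=\mathsf P(|W|\le r\mid X,Y,T)$. By Markov's inequality,
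$$\mathsf P(\omega<1/2)\le16(\delta+\ell)/r^2\le k^{-1/2+\nu+o(1)}.\tag{9}$$

*2) A decomposition of $\psi$.* Let $\mu_T$ be the law of $X$ given $T$, and define
$$F(z)=\ln\int_{|x-X|\le r}e^{z\cdot(x-X)-|x-X|^2/2}\,\mu_T(dx).$$
Almost surely, $F$ is finite and $r$-Lipschitz. Bayes' rule gives $\omega=\gamma(Z)e^{F(Z)}/p(Y|T)$. Put
$$\bar F=\mathsf E[F(Z)|X,T],\qquad \tau=\bar F-h(Z)-\ln q(X),\qquad \xi=\frac{|Z|^2-k}2.$$
Then $\tau$ and $\xi$ are independent, and
$$\psi=\tau-\xi-\ln\omega+\varepsilon,\qquad \varepsilon=F(Z)-\bar F+\ln\frac{q(X)}{q(Y)}.\tag{10}$$

Gaussian concentration gives $\mathsf P(|F(Z)-\bar F|>r\ln k)\le2e^{-(\ln k)^2/2}$. The last term of $\varepsilon$ equals $(2X\cdot Z+|Z|^2)/(2+2\sigma^2)$, which tends to zero in mean as $\sigma\to\infty$. For large $k$, we may therefore choose $\sigma$ so that
$$\mathsf P(|\varepsilon|>2r\ln k)\le1/k.$$

*3) The variable $\tau$ is large.* Put $\theta=\sqrt{(1-4\nu)k\ln k/2}$. The variance of $\xi$ is $k/2$, and $r\ln k=o(\sqrt k)$. Cramér's moderate deviation theorem gives
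$$\mathsf P(\xi\ge\theta+3r\ln k)=k^{-1/2+2\nu+o(1)}.$$
Suppose this event occurs and $\tau\le\theta$. By (10), for large $k$, at least one of $\omega<1/2$, $|\varepsilon|>2r\ln k$ and $\psi\le-\ln k$ holds. Independence and (9) give
$$\mathsf P(\tau\le\theta)\,k^{-1/2+2\nu+o(1)}\le k^{-1/2+\nu+o(1)}+2/k.$$
Hence $\mathsf P(\tau\le\theta)\to0$.

Now $-\ln\omega\ge0$, and $(\varepsilon-\xi)/\theta\to0$ in probability. By (10), $\psi\ge(1-o(1))\theta$ with probability $1-o(1)$. Therefore $\ell\ge\mathsf E\psi\ge(1-o(1))\theta$. Letting $\nu\to0$ proves (8). ∎

## VI. Numerical Results

The table gives bounds on the high-SNR gap in bits per user, for scalar letters. The first row is the bound of Remark 2. The other rows evaluate Theorem 1 with $\Lambda=a\mathbb Z$. We take $a=5$ for $\rho=1$, and otherwise the spacings in the proof of Corollary 1.

| | $\rho=1$ | $\rho=2$ | $\rho=4$ | $\rho=8$ |
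|---|---|---|---|---|
| Gaussian signaling, at least | 0.5 | 0.292 | 0.160 | 0.084 |
| Residue layer, decoder of [5], at most | 0.247 | 0.102 | 0.014 | $2.3\times10^{-4}$ |
| Residue layer, joint decoding, at most | 0.247 | 0.038 | $6.3\times10^{-4}$ | $1.6\times10^{-7}$ |

With path loss exponent 3, the value $\rho=8$ places the relay one third of the way from user 1 to user 2.

## VII. Conclusion

On the reciprocal Gaussian TWRC without direct links, much of the high-SNR loss of DF-LNNC comes from Gaussian signaling. Decoding residues makes the loss exponentially small in the SNR ratio, which LNNC alone cannot do. No coding distribution and no finite letter length removes the loss entirely.

For scalar letters, the optimal exponent is $\pi e/4$ under joint decoding. For the sequential decoder of [5], we have shown only that it lies between $\pi e/8$ and $\pi e/4$. That constant, and the corresponding limits with direct links, remain open.
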